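# Locked Picket Fences in the $k$-Body Embedded Gaussian Ensembles for Two-Level Bosons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the overlapping picket fences in the spectrum of $m\to\infty$ Bosons in two single-particle states, with a random interaction of fixed rank $k\ge2$, are independent. Away from the classical critical energies, the answer is decided by the topology of the complex energy curve. When the real orbits divide this curve, a signed sum of the phases of the fences equals $(m-k+1)\Phi$ modulo 1, to all orders in $1/m$, with $\Phi$ independent of energy. For almost every member of the orthogonal or unitary ensemble, this law and time-reversal pairing generate all integer relations between the fences. Locking involves at least $k$ fences and occurs with positive probability. Where it occurs, the local statistics almost surely have no limit as $m\to\infty$, although their ensemble averages converge. If $k\to\infty$ after $m\to\infty$, the spectrally averaged statistics become Poissonian in probability, with doubled levels in the orthogonal case.

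## 1. Introduction

Random-matrix theory accounts for the level fluctuations of many complex quantum systems [1], although it ignores the few-body nature of their forces. The embedded ensembles of Mon and French [2] build this feature in: a random interaction of rank $k$ acts on $m$ particles in $l$ single-particle states. For Bosons one may let $m\to\infty$ at fixed $k$ and $l$. Asaga, Benet, Rupp and Weidenmüller [3] proved that the ensembles are not ergodic in this dense limit. For $k=l=2$ they found numerically that a spectrum consists of overlapping, almost equidistant sequences of levels, or picket fences. Their Fig. 4 shows a further detail. Where a second fence begins, it has the same spacing as the first, although its eigenfunctions look quite different.

The existence of the fences is now understood. For $l=2$ the classical limit is integrable [4], and each periodic orbit carries one fence, by a Bohr–Sommerfeld rule that is known rigorously to all orders [5]. Simulations show time-reversal doublets and, at larger $k$, an exponential tail of the spacing distribution that was left unexplained [6]. The review [7] describes the fences as independent sequences. Are they independent?

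For $k=2$ there are indications to the contrary from spin models. The two actions of the Lipkin–Meshkov–Glick model obey a leading-order sum rule [8], and a biaxial spin has many exactly simultaneous level crossings [9]. We know of no corresponding law for general $k$, no converse, and no determination of the limiting statistics of the ensembles.

In this paper we answer the question for $l=2$ and every $k\ge2$, between consecutive critical energies.

(i) If the energy curve is dividing in the sense of Klein, the fences obey a locking law with no corrections at any order in $1/m$ (Theorem 1).

(ii) Almost surely there is no other integer relation, apart from time-reversal pairing. The least number of fences that can lock is the rank $k$ (Theorem 2).

(iii) This determines all local statistics of almost every member. Where fences lock, the statistics oscillate quasi-periodically with $m$ (Theorem 3).

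(iv) Poisson statistics, doubled in the orthogonal case, emerge when $k\to\infty$ after $m\to\infty$ (Theorem 4).

## 2. Definitions

Put $B_a^\dagger=(b_1^\dagger)^{k-a}(b_2^\dagger)^a/\sqrt{(k-a)!\,a!}$. On the $m$-Boson space we consider

$$
H=\binom mk^{-1}\sum_{a,c=0}^k v_{ac}B_a^\dagger B_c ,\qquad 
\mathbb E\,v_{ac}v_{a'c'}=\delta_{ac'}\delta_{ca'}+\delta_{\beta1}\delta_{aa'}\delta_{cc'} .
$$

The centred Gaussian matrix $v$ is real symmetric for $\beta=1$ and Hermitian for $\beta=2$. These are the ensembles BEGOE($k$) and BEGUE($k$) of [3], rescaled. A *member* is a matrix $v$, kept fixed as $m$ grows. We write $\hbar=1/m$.

We identify $(b_1^\dagger)^{m-j}(b_2^\dagger)^j|0\rangle$ with $z^j$, so that states are polynomials $\psi(z)$ of degree at most $m$. Put $|\psi|_m=|\psi|(1+|z|^2)^{-m/2}$. Up to a constant, the norm is $\|\psi\|^2=\int|\psi|_m^2\,d\mu$, where $\mu$ is normalized area on the Riemann sphere. One has $\sup|\psi|_m\le\sqrt{m+1}\,\|\psi\|$. Define

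$$
F(z,w)=\sum_{a,c}v_{ac}\binom ka^{1/2}\binom kc^{1/2}z^aw^c,\qquad Q=1+zw,\qquad h=F/Q^k .
$$

In the variables $z$ and $p=w/Q$, the function $h=\sum_{d=0}^kh_d(z)p^d$ is a polynomial, with $h_k(z)=(-z)^kF(z,-1/z)$. The coherent states $Q^m$ span the space. They satisfy $HQ^m=hQ^m$ and $\partial_z^dQ^m=m(m-1)\cdots(m-d+1)p^dQ^m$. Therefore

$$
H=\sum_{d=0}^k\kappa_d\,h_d(z)(\hbar\partial_z)^d,\qquad \kappa_d=\prod_{0\le j<d}(1-j\hbar)^{-1}. \tag{1}
$$

A change of single-particle basis rotates the sphere. It preserves $|\psi|_m$ and the form of Eq. (1), and we use it to treat $z=\infty$.

**Orbits.** Classical phase space is the sphere $\Sigma=\{w=\bar z\}$ inside $Y=\mathbb{CP}^1\times\mathbb{CP}^1$. On $\Sigma$ the function $h$ is real and has finitely many critical values. A *window* is an open interval between two consecutive ones. For $E$ in a window, the level set $h=E$ consists of orbits $\gamma_1,\dots,\gamma_n$, which we orient with $h<E$ on the left. Let $A_i(E)$ be the $\mu$-area of the disc to the left of $\gamma_i$, and put

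$$
\rho_i=A_i'>0,\qquad \rho=\sum_i\rho_i,\qquad f_i=\rho_i/\rho .
$$

Thus $\rho$ is the probability density of $h$ under $\mu$.

**The energy curve.** Put $F_E=F-EQ^k$ and $C_E=\{F_E=0\}\subset Y$. By Bertini's theorem, in both ensembles $C_E$ is almost surely smooth for all but finitely many $E$. A smooth $C_E$ is a connected Riemann surface of genus $(k-1)^2$. The orbits form the fixed set of its conjugation $(z,w)\mapsto(\bar w,\bar z)$.

Their complement is either connected or consists of two conjugate halves $C^\pm$ [10]. In the second case the curve is called *dividing*, and

$$
\partial C^+=\sum_i\epsilon_i\gamma_i,\qquad \epsilon_i=\pm1 .
$$

The signs $\epsilon_i$ compare Rokhlin's complex orientation with the direction of motion. Any homological relation between disjoint circles is a combination of boundaries of components of their complement. Hence, for $\nu\ne0$,

$$
\sum_i\nu_i\gamma_i\sim0\text{ on }C_E\iff C_E\text{ is dividing and }\nu\propto\epsilon. \tag{2}
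$$

The curve $\Delta=\{Q=0\}$ is invariant under conjugation and misses $\Sigma$. It meets $C_E$ in $2k$ points, so it meets each half of a dividing curve in $k$ points.

For $\beta=1$, time reversal $\sigma(z,w)=(w,z)$ preserves $h$ and maps $\gamma_i$ to an orbit $-\gamma_{i'}$. For $\beta=2$ we put $i'=i$. Let $n_*$ be the number of classes $\{i,i'\}$. We call a window *dividing* if it contains an $E$ with $C_E$ smooth and dividing. We call it *locked* if, in addition, $\epsilon_{i'}=\epsilon_i$ for all $i$. For $\beta=2$ the two notions coincide. Section 5 shows that the choice of $E$ is immaterial.

## 3. The Picket Fences

We need the Bohr–Sommerfeld rule in holomorphic WKB form, an approach that goes back to [11]. For a formal series $S=\sum_{j\ge0}\hbar^jS_j$, put $T_d=(\hbar\partial_z+S)^d1$. The eigenvalue equation for $\exp(m\int S\,dz)$ reads

$$
\sum_{d=0}^k\kappa_dh_dT_d=E. \tag{3}
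$$

We take $S_0=p$ on $C_E$. Eq. (3) then determines each $S_j$ uniquely, as a polynomial in $v,z,p$ and $1/\partial_ph$. On $\Sigma$ we have $p=\bar z/(1+|z|^2)$ and $\partial_{\bar z}h=(1+|z|^2)^{-2}\partial_ph$. So $\partial_ph\neq0$ on the orbits.

Put $\omega=mS\,dz$. Under a rotation $\tilde z=(az+b)/(cz+d)$ one has $\psi=(cz+d)^m\tilde\psi$. The corresponding identity of differential operators holds for all integers $m\ge k$, and hence formally in $\hbar$. By uniqueness,

$$
\omega=\tilde\omega+m\,d\log(cz+d). \tag{4}
$$

In particular, the forms $S_j\,dz$ with $j\ge1$ do not depend on the chart. Stokes' theorem gives $(2\pi\mathrm i)^{-1}\oint_{\gamma_i}p\,dz\equiv A_i$ modulo 1. For $M\ge2$ we define the *phase* of orbit $i$ by

$$
\theta_i^M(E)=mA_i(E)+\sum_{j=1}^{M-1}\hbar^{j-1}\theta_{ij}(E),\qquad \theta_{ij}=\frac1{2\pi\mathrm i}\oint_{\gamma_i}S_j\,dz .
$$

As contour integrals, $A_i$ and $\theta_{ij}$ are analytic in $(v,E)$. The $i$th *fence* is the set of solutions of $\theta_i^M(E)\in\mathbb Z$.

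**Proposition.** *The $\theta_{ij}$ are real. Let $J$ be a compact interval in a window. For large $m$ there are intervals $J_m\supset J$ in which the eigenvalues of $H$, with multiplicity, correspond one-to-one to the points of the $n$ fences. Corresponding energies differ by $O(m^{-M})$.*

A rule of this kind is proved in [5]. We give a direct proof because we need this formula for every coefficient.

*Proof.* All estimates below are locally uniform in $E$.

*Ellipticity.* Let $u$ be holomorphic on the disc of radius $\sqrt\hbar$ about $z_0$, and put $p_0=\bar z_0/(1+|z_0|^2)$. Cauchy's estimate for $ue^{-mp_0(z-z_0)}$ gives

$$
|(\hbar\partial_z)^du-p_0^du|_m(z_0)\le C\sqrt\hbar\,\sup_{\rm disc}|u|_m . \tag{5}
$$

Let $R=\sum r_d(\hbar\partial_z)^d$ have bounded coefficients, and let its symbol $\sum r_dp^d$ be bounded away from zero on an open set $\Omega\subset\Sigma$. Iterating Eq. (5) $2M$ times gives, for compact $K\subset\Omega$,

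$$
\sup_K|u|_m\le C\sup_\Omega|Ru|_m+C\hbar^M\sup_\Omega|u|_m . \tag{6}
$$

*Local solutions.* On a thin annulus around $\gamma_i$, the curve $C_E$ has a holomorphic branch $p_i(z)$ through the orbit. Let $S^M=\sum_{j<M}\hbar^jS_j$ on this branch, and let $u_i=\exp(m\int S^Mdz)$. Its monodromy is $\exp(2\pi\mathrm i\theta_i^M)$. Division of differential operators gives

$$
H-E=R_i(\hbar\partial_z-S^M)+q, \tag{7}
$$

where the function $q$ is $O(\hbar^M)$ by Eq. (3). The symbol of $R_i$ equals $\partial_ph+O(\hbar)$ on $\gamma_i$, so Eq. (6) applies to $R_i$ on the annulus.

The function $G=\frac12\log(1+|z|^2)-\operatorname{Re}\int p_i\,dz$ has zero gradient on $\gamma_i$ and positive Laplacian. Normalize it to vanish on $\gamma_i$. It then increases along the normals and is comparable to the squared distance from $\gamma_i$. With a suitable constant factor, $|u_i|_m\asymp e^{-mG}$. This estimate persists if $E$ is shifted by a complex amount $O(\hbar)$.

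*Quasimodes.* Suppose that $\theta_i^M(E)\in\mathbb Z$, so that $u_i$ is single-valued. Take a cutoff $\chi$ supported in the annulus and equal to 1 near $\gamma_i$. Put

$$
\psi_i(z)=\chi u_i(z)-\frac1\pi\int\frac{(u_i\bar\partial\chi)(y)}{z-y}\Big(\frac{1+z\bar y}{1+|y|^2}\Big)^m d^2y .
$$

This function is entire and $O(|z|^{m-1})$, so it is a state. Since $|1+z\bar y|^2\le(1+|z|^2)(1+|y|^2)$, the quantity $|\psi_i-\chi u_i|_m$ is exponentially small. Eqs. (5) and (7) give

$$
\|(H-E)\psi_i\|=O(\hbar^M)\|\psi_i\|. \tag{8}
$$

Quasimodes of different orbits are orthogonal up to exponentially small errors.

Suppose that $\theta_{ij}$ is the first coefficient that is not real, and take $M=j+1$. Near an energy where $\operatorname{Im}\theta_{ij}\ne0$, the equation $\theta_i^M(E)\in\mathbb Z$ has a solution with $|\operatorname{Im}E|\asymp\hbar^j$. This contradicts Eq. (8), because $H$ is Hermitian.

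*Completeness.* Let $H\psi=E\psi$ and $\sup|\psi|_m=1$. By Eq. (6), $|\psi|_m=O(\hbar^M)$ away from the orbits. By Eqs. (6) and (7), $g=(\hbar\partial_z-S^M)\psi$ satisfies $|g|_m=O(\hbar^M)$ near $\gamma_i$. Integrate $(\psi/u_i)'=mg/u_i$ first along $\gamma_i$ and then along a normal. As $G$ does not decrease on this path, there is a bounded constant $c_i$ with

$$
|\psi-c_iu_i|_m=O(\hbar^{M-1}),\qquad c_i\big(e^{2\pi\mathrm i\theta_i^M(E)}-1\big)=O(\hbar^{M-1}).
$$

So either $|c_i|\le\hbar^{M/2}$, or $E$ lies within $O(\hbar^{M/2})$ of fence $i$. For $M\ge8$ it follows that $\psi/\|\psi\|$ is within $o(1)$ of the span of the quasimodes whose energies are within $O(\hbar^{M/2})$ of $E$.

Surround each fence point by an interval of radius $\hbar^{M/4}$. These intervals cover the eigenvalues, and a component of their union contains at most one point of each fence. By Eq. (8) and orthogonality, a component contains at least as many eigenvalues as fence points. By the preceding paragraph it contains no more. This proves the claim with error $O(\hbar^{M/4})$. Finally apply it with $4M$ in place of $M$, which moves the fence points by $O(\hbar^M)$. ∎

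For $\beta=1$ the $h_d$ have real coefficients, so $\theta_{i'j}=\overline{\theta_{ij}}=\theta_{ij}$. Thus the fences $i$ and $i'$ coincide. They form the doublets seen in [6].

## 4. The Locking Law

**Theorem 1.** *Let $v$ be any Hermitian matrix. In a dividing window, $\Phi=\sum_i\epsilon_iA_i(E)$ does not depend on $E$, and for every $M\ge2$,*

$$
\sum_i\epsilon_i\,\theta_i^M(E)\equiv(m-k+1)\,\Phi\pmod 1. \tag{9}
$$

*If $h_k$ has $2k$ simple zeros $\zeta$, then*

$$
\Phi\equiv\sum_{\zeta:\,(\zeta,-1/\zeta)\in C^+}r_\zeta\pmod1,\qquad r_\zeta=-\frac{h_{k-1}(\zeta)}{h_k'(\zeta)}. \tag{10}
$$

The proof applies the residue theorem to $\omega$ on $C^+$. Integration over one half of a dividing curve is a familiar way to compute signed areas; compare [12]. Here the residues can be found at all orders at once.

*Proof.* Let $D(z)$ be the discriminant of $h-E$ as a polynomial in $p$. It is also the discriminant of $F_E$ in $w$. We first assume that $C_E$ is smooth and dividing and that:

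- the orbits avoid $z=\infty$;
- $h_k$ and $D$ have their full degrees $2k$ and $2k(k-1)$;
- their zeros are simple, and they have none in common.

Each listed condition holds on a nonempty Zariski-open set of forms $F_E$. For the conditions on $D$, apply Kleiman's transversality theorem to the rational normal curve $z\mapsto F_E(z,\cdot)$ and the discriminant hypersurface. For those involving $h_k$, use the example

$$
F_E=\prod_{j=1}^k(z+w-c_j),\qquad c_j\text{ real and distinct}. \tag{11}
$$

The conditions therefore hold on an open dense set of Hermitian matrices.

Let $S^{(1)},\dots,S^{(k)}$ be the series on the $k$ local branches of $C_E$, and put $W=\det(T_d^{(a)})$, with $0\le d<k$ and $1\le a\le k$. Differentiate $W$ using $\hbar T_d'=T_{d+1}-ST_d$, and eliminate $T_k$ by Eq. (3). Since $m\kappa_{k-1}/\kappa_k=m-k+1$, we obtain Abel's identity

$$
\sum_a\omega^{(a)}=-(m-k+1)\frac{h_{k-1}}{h_k}\,dz-d\log W .
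$$

The leading term $W_0$ of $W$ is a Vandermonde determinant, with $W_0^2=D/h_k^{2k-2}$. The series $W/W_0=1+O(\hbar)$ is symmetric in the branches. So every coefficient of its logarithm is a rational function of $z$, whose differential has no residues. Thus, up to terms without residues,

$$
\sum_a\omega^{(a)}=-(m-k+1)\frac{h_{k-1}}{h_k}\,dz+(k-1)\,d\log h_k-\tfrac12\,d\log D . \tag{12}
$$

Over a finite $z$, the form $\omega$ has at most one singular point. It is a simple ramification point if $D(z)=0$, and the point on $\Delta$ if $h_k(z)=0$. By Eq. (12), the residues there are $-\frac12$ and $(m-k+1)r_\zeta+k-1$, respectively. By Eq. (4), the residue at each point over $z=\infty$ is $-m$.

Let $C^+$ contain $N_r$ ramification points and $N_\infty$ points over $\infty$. Write $\Phi_0$ for the sum in Eq. (10). Then, as formal series,

$$
\sum_i\frac{\epsilon_i}{2\pi\mathrm i}\oint_{\gamma_i}\omega=(m-k+1)\Phi_0+k(k-1)-\frac{N_r}2-mN_\infty . \tag{13}
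$$

The number $N_r$ is even. Indeed, the Poincaré–Hopf formula for the vector field $\partial_z$ on $C^+$ equates $2N_\infty-N_r$ with the Euler characteristic of $C^+$ minus the sum of the turning numbers of its boundary curves. The Euler characteristic has the parity of $n$, and each of the $n$ turning numbers is $\pm1$.

Comparing coefficients in Eq. (13) gives Eq. (10) and

$$
\sum_i\epsilon_i\big(\theta_{i1}+(k-1)A_i\big)\in\mathbb Z,\qquad \sum_i\epsilon_i\theta_{ij}=0\quad(j\ge2).
$$

The $r_\zeta$ do not involve $E$, so $\sum\epsilon_i\rho_i=0$ as well. Being smooth and dividing is an open condition, and continuity removes the listed assumptions. Analyticity in $E$ extends the identities to the whole window. ∎

**The two-body case.** For $k=2$ the curve is a torus. It has one orbit or two, and it is dividing exactly when it has two. Then $\epsilon=\pm(1,-1)$ and $\rho_1=\rho_2$. This is the equality of spacings seen in [3].

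The constant $\Phi$ is explicit. The Cartesian coordinates on $\Sigma$ are $x=p\,\xi-\xi'/2$, where $\xi=(1-z^2,\mathrm i(1+z^2),2z)$. After a rotation, $h=\sum a_jx_j^2+c\cdot x$. Assume that the $a_j$ are distinct. Then

$$
h_2=(a_1-a_2)(1+z^4)+(4a_3-2a_1-2a_2)z^2,\qquad h_1=c\cdot\xi-h_2'/2 .
$$

Half-turns about the axes permute the four zeros transitively, so we can label the axes such that the zeros belonging to $C^+$ are $\pm\zeta$. They are not antipodal, which forces $a_3$ to be the largest or the smallest of the $a_j$. Eq. (10) gives

$$
\Phi\equiv\pm\frac{c_3}{2\sqrt{(a_3-a_1)(a_3-a_2)}} .
$$

The two fences coincide to all orders when $(m-1)\Phi\in\mathbb Z$. This agrees with the condition on the easy-axis field at the exact crossings of [9].

## 5. Absence of Further Relations

An energy-independent relation between the phases implies the same relation between the $\rho_i$. We now determine all integer relations of the latter kind. Let $\mathbf e_i$ be the unit vectors of $\mathbb Z^n$.

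**Theorem 2.** *For almost every member of either ensemble, the following hold in every window.*

*(a) The lattice $\Lambda$ of all $\nu\in\mathbb Z^n$ with $\sum\nu_i\rho_i\equiv0$ is generated by the vectors $\mathbf e_i-\mathbf e_{i'}$, together with $\epsilon$ if the window is locked.*

*(b) If the window is locked, then $n_*\ge k$ and $\Phi$ is irrational.*

*Moreover, with positive probability there is a locked window with $n=n_*=k$.*

The main step is a converse to Theorem 1. Its proof uses Griffiths' description of periods by rational forms [13].

**Lemma.** *Let $C_E$ be smooth for a member $v$, and suppose that $\sum\nu_i\rho_i(E)=0$ for all members near $v$. Then $\sum(\nu_i+\nu_{i'})\gamma_i\sim0$ on $C_E$.*

*Proof.* Since $\rho_{i'}=\rho_i$, we may replace $\nu_i$ by $\nu_i+\nu_{i'}$. On the affine surface $U=Y\setminus C_E$ consider

$$
\eta=\frac{dw\wedge dz}{Q^2(h-E)}=\frac{Q^{k-2}\,dw\wedge dz}{F_E}.
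$$

The form $dw\wedge dz/Q^2$ has divisor $-2\Delta$ and restricts to $2\pi\mathrm i\,d\mu$ on $\Sigma$. Hence $\eta$ is regular on $U$, with divisor $(k-2)\Delta$. By Leray's residue formula and the coarea formula, its integral over a thin tube around $\gamma_i$ is a fixed nonzero constant times $\rho_i$.

Let $\Gamma$ be the tube around $\sum\nu_i\gamma_i$. The integral $\int_\Gamma\eta$ is holomorphic in the entries of $v$. It therefore vanishes for all nearby complex matrices if $\beta=2$, and for all nearby complex symmetric matrices if $\beta=1$. Differentiating $r$ times gives

$$
\int_\Gamma\frac{P_1\cdots P_r}{F_E^{\,r}}\,\eta=0
$$

for arbitrary forms $P_j$ of bidegree $(k,k)$, symmetric if $\beta=1$.

For $\beta=2$, the quotients $P/F_E$ generate the ring of regular functions on $U$. For $\beta=1$ they generate its $\sigma$-invariant subring, because symmetric polynomials are polynomials in $z+w$ and $zw$. In that case $\sigma_*\Gamma\sim-\Gamma$ and $\sigma^*\eta=-\eta$, so $\int_\Gamma g\eta=0$ also for every $\sigma$-odd function $g$. In both cases, $\Gamma$ annihilates all regular 2-forms that vanish to order $k-2$ along $\Delta$.

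Every regular 2-form is cohomologous to such a form. To see this, let $\mathcal I$ be the ideal of $\Delta\cap U$, and consider

$$
d:\ \mathcal I^{j+1}\Omega^1\longrightarrow\mathcal I^j\Omega^2/\mathcal I^{j+1}\Omega^2 .
$$

This map is linear over functions. It is locally onto, since $d(s^{j+1}g\,dt)\equiv(j+1)s^jg\,ds\wedge dt$ in coordinates with $\Delta=\{s=0\}$. As $U$ is affine, it is onto on global sections. So the order of vanishing can be raised step by step.

Regular forms compute the complex cohomology of a smooth affine variety [14]. Hence $\Gamma=0$ in $H_2(U,\mathbb C)$. The tube map is injective, by the exact sequence $0=H_3(Y)\to H_1(C_E)\to H_2(U)$. ∎

In a dividing window, $\sum\epsilon_i\rho_i=0$ holds at each energy for all nearby Hermitian $v$, by Theorem 1. The Lemma for $\beta=2$ and Eq. (2) then show that every smooth $C_E$ in the window is dividing, with the same signs.

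*Proof of Theorem 2.* Cover the pairs $(v,E)$ for which $C_E$ is smooth and has real points by countably many *boxes*, each the product of a ball and an interval. On a box the orbits can be labelled continuously, and the topology of the curve is constant.

*The number of fences.* Consider a locked window with $\beta=1$. Then $\sigma_*\partial C^+=-\partial C^+$, so $\sigma$ exchanges the halves, and all its fixed points on $C_E$ are real. There are $2k$ of them, since a smooth symmetric curve meets the diagonal transversally. An orbit contains two if $i'=i$, and none otherwise. Thus exactly $k$ orbits have $i'=i$.

For $\beta=2$ we need $n\ge k$ for a dividing curve. This is a known consequence of Zvonilov's orientation formula [15], and we recall a short argument. The boundary of a thin neighbourhood of $\Sigma$ is the unit tangent bundle $\mathbb{RP}^3$. The halves $C^\pm$ cut it in the tangent lifts of the curves $\pm\epsilon_i\gamma_i$. Any two of these lifts are isotopic to disjoint projective lines and have linking number $\pm\frac12$. The total linking number of the two families is therefore at most $n^2/2$ in modulus.

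Now close up the two halves by rational chains in $\mathbb{RP}^3$. The resulting cycles avoid $\Sigma$, so their classes are multiples of $[\Delta]$. Each meets $\Delta$ in $k$ points and $[\Delta]^2=2$, so both classes equal $\frac k2[\Delta]$. As the halves are disjoint, the intersection number $k^2/2$ is, up to sign, the total linking number. Hence $k\le n$.

*The lattice.* The stated generators lie in $\Lambda$, by Theorem 1. Conversely, if $\sum\nu_i\rho_i$ does not vanish identically on a box, its zeros there form a null set. There are countably many boxes and vectors $\nu$. By Fubini's theorem, for almost every $v$ each $\nu\in\Lambda$ therefore satisfies the hypothesis of the Lemma.

Write $\nu'_i=\nu_{i'}$. If $\nu+\nu'=0$, then $\nu$ is an integer combination of the $\mathbf e_i-\mathbf e_{i'}$. Otherwise Eq. (2) gives $\nu+\nu'=\lambda\epsilon$ with $\lambda\ne0$, and the window is locked. An index with $i'=i$ shows that $\lambda$ is even, and the first case applies to $\nu-\frac\lambda2\epsilon$.

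*Irrationality.* It suffices to show that the analytic function $\Phi$ is not constant on any locked box. By the example (11), the box contains a member for which $h_k$ has $2k$ simple zeros. Replace $F$ by $F+tQP$, with $P$ of bidegree $(k-1,k-1)$. This leaves $h_k$ unchanged and adds to $h_{k-1}$ a multiple of an arbitrary polynomial of degree at most $2k-2$. Choose this polynomial to vanish at all zeros of $h_k$ except one from each half. Then the sum in Eq. (10) has nonzero derivative in $t$.

Hermitian matrices span all matrices over $\mathbb C$, so $d\Phi\neq0$ on Hermitian matrices. For $\beta=1$, the equality $\epsilon_{i'}=\epsilon_i$ gives $\Phi(\bar v)=\Phi(v)$ near a real $v$. So $d\Phi$ vanishes on imaginary matrices and is nonzero on real ones.

*Existence.* The function $h=\prod_{j=1}^k(x_3-c_j)$, with distinct $c_j\in(-1,1)$, comes from a real diagonal $v$. For all nearby $v$ and small $E$ there are exactly $k$ orbits. Each separates the poles, and $i'=i$. Take $C_E$ smooth and view $Y$ as the complexified sphere in $\mathbb{CP}^3$, in which $C_E$ has degree $2k$. Every real plane through the poles meets $C_E$ in $2k$ real points, and hence in no others. So the function $x_1/x_2$ on $C_E$ is real only on the orbits. The preimages of the two half-planes show that $C_E$ is dividing. ∎

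In the last example the signs alternate. For $k=3$, the fence of the middle orbit has exactly the combined density of the other two.

## 6. Spectral Fluctuations

We use spectral unfolding. Let $\Xi_m(E)$ be the configuration of the points $m\rho(E)(E_\alpha-E)$, where $E_\alpha$ runs over the eigenvalues. A *local statistic* is a function $\mathcal F$ of the configuration that is continuous in the vague topology. For instance, the $r$-point correlation function is given by the sums $\mathcal F=\sum g(s_1,\dots,s_r)$ over distinct levels, with $g$ continuous and compactly supported. For a compact interval $J$ in a window, the spectral average is

$$
\langle\mathcal F\rangle_{m,J}=\int_J\mathcal F(\Xi_m(E))\,\rho(E)\,dE .
$$

We compare $\Xi_m(E)$ with the superposition $X(E,t)$ of the $n$ ideal fences $\{s:t_i+f_is\in\mathbb Z\}$. Put

$$
\mathbb T=\{t\in(\mathbb R/\mathbb Z)^n:t_{i'}=t_i\},\qquad \mathbb T_\phi=\{t\in\mathbb T:\epsilon\cdot t\equiv\phi\}.
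$$

Define $\langle\mathcal F\rangle_J^{\rm ind}$ and $\langle\mathcal F\rangle_J^\phi$ by replacing $\Xi_m(E)$ with $X(E,t)$ and averaging $t$ uniformly over $\mathbb T$ and $\mathbb T_\phi$, respectively. For bounded $\mathcal F$, omitting $J$ means integrating over all windows. Finally, let $\phi_m\in[0,1)$ be the fractional part of $(m-k+1)\Phi$.

**Theorem 3.** *For almost every member, every $J$ and every local statistic, the following hold as $m\to\infty$.*

*(a) In a window that is not locked, $\langle\mathcal F\rangle_{m,J}\to\langle\mathcal F\rangle_J^{\rm ind}$.*

*(b) In a locked window, $\langle\mathcal F\rangle_{m,J}-\langle\mathcal F\rangle_J^{\phi_m}\to0$. The correlation functions of order less than $n_*$ converge to those of independent fences. The correlation function of order $n_*$ does not converge.*

*Moreover, for bounded $\mathcal F$ the ensemble averages satisfy $\mathbb E\langle\mathcal F\rangle_m\to\mathbb E\langle\mathcal F\rangle^{\rm ind}$.*

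Together with Theorem 2, this identifies the rank $k$ as the lowest order at which a correlation function fails to converge with positive probability.

*Proof.* Put $t_i(E)=mA_i(E)+\theta_{i1}(E)$. By the Proposition and Taylor's formula, $\Xi_m(E)$ and $X(E,t(E))$ differ on bounded sets by displacements $O(1/m)$. The configurations $X(E,t)$ with $E\in J$ form a compact set. So we may replace $\mathcal F(\Xi_m(E))$ by $\mathcal F(X(E,t(E)))$, with an error that is uniformly $o(1)$. The point $t(E)$ lies in $\mathbb T$. In a locked window it lies in $\mathbb T_{\phi_m}$, by Eq. (9).

By the Stone–Weierstrass theorem, it suffices to treat integrands $a(E)e^{2\pi\mathrm i\nu\cdot t}$. If $\nu\in\Lambda$, Theorem 2 shows that the exponential is constant on $\mathbb T$, or on $\mathbb T_{\phi_m}$ in the locked case. If $\nu\notin\Lambda$, its mean there is zero. The spectral integral then tends to zero too, by the Riemann–Lebesgue lemma, because $\sum\nu_iA_i$ is analytic and not constant. This proves (a) and the first claim of (b).

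Each class $\{i,i'\}$ enters the constraint $\epsilon\cdot t\equiv\phi$ with coefficient $\pm1$ or $\pm2$. Hence on $\mathbb T_\phi$ any $n_*-1$ of the phases are independent and uniform. This gives the claim for orders below $n_*$.

For order $n_*$, take $g\ge0$ supported where all $|s_j|<\frac14$, with $g(0)>0$. Then

$$
\int_0^1e^{2\pi\mathrm i\phi}\langle\mathcal F\rangle_J^\phi\,d\phi=\int_J\int_{\mathbb T}e^{2\pi\mathrm i\epsilon\cdot t}\,\mathcal F(X(E,t))\,dt\,\rho\,dE .
$$

Tuples of levels that miss a class contribute zero. For the other tuples, $t_i\equiv-f_is_{(i)}$, where $s_{(i)}$ is the level taken from the class of $i$. Since $\sum f_i=1$, the number $\epsilon\cdot t$ lies within less than $\frac14$ of an integer. So the integral has positive real part, and the continuous function $\phi\mapsto\langle\mathcal F\rangle_J^\phi$ is not constant. As $\Phi$ is irrational, it has no limit along $\phi_m$.

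Finally, $\Phi$ is analytic and not constant on each locked box. It therefore maps absolutely continuous measures to absolutely continuous measures. By the Riemann–Lebesgue lemma, $\phi_m$ becomes uniform when integrated against any integrable function on the box. Dominated convergence gives the last claim. ∎

**The spacing distribution for $k=2$.** A window has one orbit, two locked orbits, or a time-reversed pair. By the Proposition and Eq. (9), the unfolded spacings in these three cases asymptotically equal 1, alternate between $2\phi_m$ and $2-2\phi_m$, or alternate between 0 and 2. Let $w_1,w_L,w_D$ be the ensemble means of $\int\rho\,dE$ over the windows of each kind. Since $\phi_m$ becomes uniform in the ensemble, the averaged spacing distribution converges weakly to

$$
P(s)=w_1\,\delta(s-1)+\frac{w_L}2\,\mathbf 1_{[0,2]}(s)+\frac{w_D}2\big[\delta(s)+\delta(s-2)\big].
$$

Here $w_L>0$, and $w_D=0$ for $\beta=2$. The first term is the peak found in [3]. The flat term appears in no individual spectrum: each locked window instead contributes two sharp peaks, which move whenever a Boson is added.

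**Large rank.** Let $\Pi_2$ be the Poisson process of intensity 1. Let $\Pi_1$ be the Poisson process of intensity $\frac12$ with every point doubled. The next result gives the behaviour that Berry and Tabor [16] expected of integrable systems.

**Theorem 4.** *Let $\mathcal F$ be a bounded local statistic that depends only on the points in $[-L,L]$. As $k\to\infty$,*

$$
\limsup_{m\to\infty}\big|\langle\mathcal F\rangle_m-\mathbb E\,\mathcal F(\Pi_\beta)\big|\longrightarrow0\quad\text{in probability.}
$$

*Proof.* Choose $x\in\Sigma$ according to $\mu$, independently of $v$. Put $E=h(x)$, and let $\gamma_i$ be the orbit through $x$. Given $v$, the energy has density $\rho$. Given $v$ and $E$, the index $i$ has distribution $(f_j)$.

With $d$ the angular distance, the Gaussian field $h$ has covariance

$$
\mathbb E\,h(y)h(y')=\cos^{2k}\tfrac12d(y,y')+\delta_{\beta1}\cos^{2k}\tfrac12d(y,\sigma y') .
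$$

Fix $x\ne\sigma x$ and measure distances from $x$ in units of $\sqrt{2/k}$. The covariance converges locally, with all derivatives, to $e^{-|y-y'|^2/2}$. Hence $h$ converges in law, locally in $C^1$, to the stationary planar field $\mathsf g$ with this covariance, the Bargmann–Fock field.

We use the known fact that almost surely neither $\{\mathsf g\ge0\}$ nor $\{\mathsf g\le0\}$ has an unbounded component [17]. It implies that all level lines of $\mathsf g$ are bounded. By Sard's theorem, the non-critical points at which $\mathsf g$ takes a critical value form a null set. By stationarity, $\mathsf g(0)$ is therefore almost surely a regular value. So the level line through the origin is a smooth closed curve, stable under $C^1$ perturbations. Since $\rho_i=(4\pi)^{-1}\oint_{\gamma_i}ds/|\nabla h|$, the variables $k\rho_i$ and $\sqrt k\operatorname{diam}\gamma_i$ are tight.

On the other hand, for all $K,\delta>0$,

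$$
\operatorname{Prob}(\rho(E)<\delta)\le2K\delta+\operatorname{Prob}(|E|>K)\le2K\delta+2/K^2 .
$$

Thus $f_i\to0$ in probability, which means that $\mathbb E\sum_jf_j^2\to0$. For $\beta=1$, the bound on the diameter also gives $\mathbb E\sum_{j'=j}f_j=\operatorname{Prob}(i'=i)\to0$.

Now delete from $X(E,t)$ one fence if $\beta=2$, and all fences with $j'=j$ if $\beta=1$. The probability that this changes the configuration in $[-L,L]$ is at most $2L$ times the deleted density, which tends to zero in mean. The remaining classes have independent uniform phases, on $\mathbb T$ and on every $\mathbb T_\phi$. When $2L\max f_j<1$, each class contributes one uniformly placed point with probability $2Lf_j$, and none otherwise. This point is double for $\beta=1$.

The total variation distance from the corresponding Poisson process is at most $4L^2\sum f_j^2$, and the intensity of that process tends to $\beta/2$. All bounds are uniform in $\phi$, so Theorem 3 completes the proof. ∎

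## 7. Conclusions

The equal spacings observed in [3] are the simplest case of a law valid for every rank $k\ge2$. For Bosons in two states, the fences obey a phase relation whenever the classical orbits divide the complex energy curve. For almost every interaction, this relation and time reversal account for all integer relations between them.

Locking adds a second kind of non-ergodicity to the one found in [3]. Even after each spectrum is unfolded with its own density, a member has no limiting local statistics in a locked window, while the ensemble averages converge to those of independent fences.

The locking law holds to all orders in $1/m$, and we have not determined the tunnelling corrections beyond all orders. The limits in Theorem 4 are taken one after the other. The case $l\ge3$, where the classical motion need not be integrable, is not covered.
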